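# Minimax Rates of Sparse Principal Component Analysis for High Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately an $m$-dimensional, $s$-sparse principal subspace can be estimated from $T$ observations of a $d$-dimensional Gaussian vector autoregression whose transition matrix has spectral norm at most $\rho<1$. For $m\ge2$, we obtain the minimax rate up to universal constants, jointly in $T,d,s,m,\rho$ and the two eigenvalues that border the eigengap. The effective sample size is $T(1-\rho)$, and ordinary sparse principal component analysis is optimal. For $m=1$, that method can be suboptimal for persistent series. A frequency domain estimator divides its squared error by the square of a logarithm, and a matching lower bound shows that this gain is exact when $d\ge sT^3$. We also give a bound for lag $p$ models.

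## 1 Introduction

Principal component analysis is routinely applied to time series whose dimension exceeds their length. We consider observations $X_1,\ldots,X_T\in\mathbb R^d$ of the stationary process

$$X_{t+1}=AX_t+Z_{t+1}\quad(t\in\mathbb Z),\tag{1.1}$$

where $Z_{t+1}\sim N_d(0,\Psi)$ is independent of the past and $\|A\|_2\le\rho<1$. Let $\lambda_1\ge\cdots\ge\lambda_d$ and $u_1,\ldots,u_d$ be the eigenvalues and eigenvectors of $\Sigma=\mathrm{Cov}(X_t)$. The target is the span of $U=(u_1,\ldots,u_m)$, a matrix assumed to have at most $s$ nonzero rows.

Wang, Han and Liu (2013) analyze the sparse estimator $\widehat U$ that ignores the time ordering. Their Theorem 4.2 states

$$\|\sin(U,\widehat U)\|_F^2=O_P\left\{\frac{\lambda_1}{(\lambda_m-\lambda_{m+1})^2}\,\frac{m^2s\log d}{T(1-\rho)}\right\}.\tag{1.2}$$

This display is not invariant under rescaling of the data. The deviation inequality in their proof yields it, for $s\log d\le T$, with $\lambda_1/(1-\rho)$ replaced by its square.

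Later work on dependent data provides deviation bounds based on the spectral density (Basu and Michailidis, 2015), moment bounds for autocovariance matrices (Han and Li, 2020), polynomial time algorithms (Wang, Lu and Liu, 2014), and oracle inequalities for the leading component under mixing conditions (Fujimori et al., 2021). For independent data, Cai, Ma and Wu (2013) find minimax rates in spiked models. Vu and Lei (2013) obtain the rate $\lambda_1\lambda_{m+1}(\lambda_m-\lambda_{m+1})^{-2}s(m+\log d)/T$ for general covariances under regularity conditions. We know of no earlier matching upper and lower bounds for this problem in terms of $\rho$.

In this paper we supply such bounds. Suppose that $\lambda_m\ge\lambda>\mu\ge\lambda_{m+1}$ with $\mu>0$, and put

$$n=T(1-\rho),\qquad K=s\{m+\log(ed/s)\},\qquad \kappa=\frac{\lambda\mu}{(\lambda-\mu)^2},\qquad r=\frac{\min(K,T)}{n}.\tag{1.3}$$

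For $s\ge 2m$ and $n\ge C_0m\log^2(em)$, we show that the minimax squared error has order

$$\min\left(m,\frac{\kappa K}{n}\right)\quad\text{if }m\ge2,\qquad\qquad \min\left\{1,\frac{\kappa K}{n\log^2(e+r)}\right\}\quad\text{if }m=1,\ d\ge sT^3.$$

The first rate is attained by $\widehat U$. Compared with the scale invariant form of (1.2), it replaces $(1-\rho)^{-2}$ by $(1-\rho)^{-1}$, $\lambda_1^2$ by $\lambda_m\lambda_{m+1}$, and $m^2\log d$ by $m+\log(ed/s)$. It does not require $K\le n$.

The second rate needs a different estimator. The constraint $\|A\|_2\le\rho$ prevents the first principal component from being very predictable, and this spreads usable signal over about $\log r$ scales. The second component can be a smoothed copy of the first, so the gain disappears for $m\ge2$.

## 2 Background

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The number of nonzero rows of $V$ is $\|V\|_0$. For $V,V'\in\mathbb R^{d\times m}$ with orthonormal columns, the distance between their spans is

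$$\|\sin(V,V')\|_F=\|(I_d-VV^{\mathrm T})V'\|_F=2^{-1/2}\|VV^{\mathrm T}-V'V'^{\mathrm T}\|_F\le m^{1/2}.$$

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. The universal constant $C_0$ is fixed and large. We set $\epsilon=1-\rho$ and write KL for Kullback–Leibler divergence.

Under (1.1), the autocovariances are

$$\Gamma(h)=\mathrm{Cov}(X_{t+h},X_t)=A^h\Sigma,\qquad\Gamma(-h)=\Gamma(h)^{\mathrm T}\quad(h\ge0).\tag{2.1}$$

Spectral densities, and integrals over a frequency $\omega$, refer to the measure $d\omega/(2\pi)$ on $[0,2\pi)$.

## 3 Sparse Principal Component Analysis in the Time and Frequency Domains

Let $\mathbf X\in\mathbb R^{T\times d}$ have rows $X_t^{\mathrm T}$, and let $S=\mathbf X^{\mathrm T}\mathbf X/T$. The estimator of Vu and Lei (2013), used by Wang, Han and Liu (2013), is

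$$\widehat U\in\operatorname{argmax}\{\langle S,VV^{\mathrm T}\rangle:V^{\mathrm T}V=I_m,\ \|V\|_0\le s\}.\tag{3.1}$$

We call it $\widehat u_1$ when $m=1$.

Our second estimator is for $m=1$. Let $T_0=\lceil T/2\rceil$, $\psi_t=(1-|t-T_0|/T_0)_+$ and $\omega_j=2\pi j/T$. For $y\in\mathbb R^T$, define $\widehat y_j=\sum_t\psi_ty_te^{-it\omega_j}$ and the seminorm

$$\mathcal N(y)=\max\Big\{\frac1T\sum_{j=1}^Tg_j|\widehat y_j|:\ 0\le g_j\le1,\ \sum_{j=1}^Tg_j^2\le K\Big\}.$$

We set

$$\widetilde u_1\in\operatorname{argmax}\{\mathcal N(\mathbf Xv):\|v\|_2=1,\ \|v\|_0\le s\}.\tag{3.2}$$

Neither estimator uses $\rho$, $\lambda$ or $\mu$, and both involve a combinatorial search. The criterion in (3.2) is related to $\ell_1$ principal component analysis (Kwak, 2008), to the phase transform (Knapp and Carter, 1976), and to matched filtering against noise of bounded total power (Kassam and Poor, 1985).

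## 4 Theoretical Properties

Let $\mathcal M$ be the class of processes (1.1) with

$$\|A\|_2\le\rho,\qquad\lambda_m\ge\lambda,\qquad\lambda_{m+1}\le\mu,\qquad\|U\|_0\le s.$$

There is no further restriction on $A$, $\Psi$ or $\lambda_1$. We use the notation (1.3) throughout. Proofs are in Appendix A. We begin with the leading eigenvector.

**Theorem 4.1.** Let $m=1$, $r\ge2$ and $x\ge1$. For every process in $\mathcal M$, with probability at least $1-e^{-xK}-e^{-cn}$,

$$\sin^2\angle(u_1,\widetilde u_1)\le Cx\,\frac{\mu}{\lambda}\,\frac{K}{n\log^2r}.$$

The next result covers subspaces of any dimension.

**Theorem 4.2.** Let $m\ge1$, $n\ge C_0m\log^2(em)$ and $x\ge1$. For every process in $\mathcal M$, with probability at least $1-e^{-xK/m}-e^{-cn/m}$,

$$\|\sin(U,\widehat U)\|_F^2\le Cx\,\frac{\kappa K}{n}.$$

Define the minimax squared error $\mathcal R$ as the infimum of those $b$ for which some estimator $\overline U$ satisfies $\sup_{\mathcal M}\mathbb P\{\|\sin(U,\overline U)\|_F^2>b\}\le1/4$.

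**Theorem 4.3.** Let $2m\le s\le d$ and $n\ge C_0m\log^2(em)$.

(i) If $m\ge2$, then $\mathcal R\asymp\min(m,\kappa K/n)$.

(ii) If $m=1$, then

$$c\min\left\{1,\frac{\kappa K}{n(1+r)}\right\}\le\mathcal R\le C\min\left\{1,\frac{\kappa K}{n\log^2(e+r)}\right\}.$$

(iii) If $m=1$ and $d\ge sT^3$, then $\mathcal R$ has the order of the upper bound in (ii).

The logarithmic gain is out of reach of $\widehat u_1$.

**Proposition 4.4.** Let $m=1$, $s\ge2$, $K\ge n\ge C_0$, $A=\rho I_d$ and $\Sigma=\mathrm{diag}(\lambda,\mu,\ldots,\mu)$. With probability at least $1/2$,

$$\sin^2\angle(u_1,\widehat u_1)\ge c\min(1,\kappa K/n).$$

**Remark 4.5.** The two sides of Theorem 4.3(ii) have the same order, for every $d$, whenever $r=O(1)$ or $\lambda/\mu=O(1)$. In those cases $\widehat u_1$ is optimal.

For lag $p\ge2$, the bound of Wang, Han and Liu (2013) needs a companion matrix of norm below one, which its identity blocks rule out. The following version avoids that condition.

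**Corollary 4.6.** Let $X_{t+1}=\sum_{i=1}^pA_iX_{t+1-i}+Z_{t+1}$ be stationary, with $\sum_i\|A_i\|_2\le\rho$ and with $\Sigma$ as in $\mathcal M$. After adjusting the constants, Theorem 4.2 holds with $n$ replaced by $n/\{p\log(e\lambda_1/\mu)\}$.

## 5 Implications of the Main Results

**Example 5.1.** Let $1-\rho=T^{-1/2}$, $K\asymp T^{3/4}$, $\lambda/\mu=T^{1/4}$ and $s\ge4$. For $m=1$, the estimator $\widehat u_1$ is inconsistent already at $A=\rho I_d$. In contrast, $\sin^2\angle(u_1,\widetilde u_1)=O_P(1/\log^2T)$ uniformly over $\mathcal M$. For $m=2$, no estimator is uniformly consistent.

**Example 5.2.** Let $m=1$ and $\Psi=I_d$, and let $A$ be symmetric with singular values $a_1>a_2\ge\cdots$. Then $\lambda_i=1/(1-a_i^2)$. If $T(1-a_1)\to\infty$, Theorem 4.2 gives

$$\sin^2\angle(u_1,\widehat u_1)=O_P\left\{\frac{1-a_2^2}{(a_1^2-a_2^2)^2}\,\frac{s\log(ed/s)}{T}\right\}.$$

The factor $1-a_1$ cancels. The independent data rate therefore survives as $a_1\to1$ with $a_2$ fixed.

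## 6 Discussion

Ignoring the time ordering is minimax optimal for sparse principal subspaces of dimension at least two. For the leading eigenvector it can lose a factor $\log^2r$.

Under the conditions of Theorem 4.3, one regime is left open: $m=1$ and $d<sT^3$, with both $r$ and $\lambda/\mu$ large. There we have only the two bounds in part (ii). Our proofs use Gaussian innovations, and we make no claim about polynomial time computation.

## Appendix A

We use two standard tools; see Vershynin (2018) and Ledoux (2001).

**Lemma A.1.** (a) The unit ball of a $k$-dimensional normed space has a $1/4$-net of size at most $9^k$. The supremum of a seminorm, linear form or bilinear form over such balls is at most twice its maximum over the nets.

(b) A 1-Lipschitz function of a Gaussian vector with covariance at most $\sigma^2I$ deviates from its mean by $t$, in either given direction, with probability at most $e^{-t^2/(2\sigma^2)}$. The same holds for a supremum of centered jointly Gaussian variables with variances at most $\sigma^2$.

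For $\mathbb K\subset\{1,\ldots,d\}$ with $|\mathbb K|=s$, let $\mathcal L_{\mathbb K}$ consist of the vectors orthogonal to the columns of $U$ and supported on the union of $\mathbb K$ and the row support of $U$. There are at most $(ed/s)^s$ such spaces, each of dimension at most $2s$.

### Proof of Theorem 4.1

Put $k(\omega)=|\sum_t\psi_te^{it\omega}|$. This is the Fejér kernel of degree $T_0-1$. Both $k$ and $k^2$ are trigonometric polynomials of degree less than $T$. Hence, for every $\omega$,

$$\frac1T\sum_jk(\omega-\omega_j)=1,\qquad\frac1T\sum_jk^2(\omega-\omega_j)=\|\psi\|_2^2\in[T/3,T].\tag{A.1}$$

The first lemma controls $\mathcal N$ under arbitrary temporal dependence.

**Lemma A.2.** Let $y$ be a centered stationary Gaussian sequence with variance $\sigma^2$. Then $\mathbb E\mathcal N(y)\le\sigma K^{1/2}$, and $\mathcal N(y)$ satisfies the tail bounds in Lemma A.1(b).

*Proof.* Let $\nu$ be the spectral measure of $y$, which has mass $\sigma^2$. We have $\mathbb E|\widehat y_j|^2=\int k^2(\omega-\omega_j)\,d\nu$. The Cauchy–Schwarz inequality and (A.1) give the first claim.

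Next, $\mathcal N(y)$ is the supremum of $\mathrm{Re}(T^{-1}\sum_jg_j\widehat y_j)$ over complex $g$ with $|g_j|\le1$ and $\sum_j|g_j|^2\le K$. Each of these variables has variance at most $\int\{T^{-1}\sum_jk(\omega-\omega_j)\}^2d\nu=\sigma^2$. □

The logarithm comes from the next lemma.

**Lemma A.3.** Let $f_t=\lambda_1^{-1/2}u_1^{\mathrm T}X_t$. If $r\ge2$, then $\mathbb E\mathcal N(f)\ge cn^{1/2}\log r$.

*Proof.* By (2.1), $f$ has a bounded spectral density $p$, with $\int p=1$. Let $G_h$ be the conditional covariance matrix of $(f_1,\ldots,f_h)$ given $(X_t)_{t\le0}$. Its $j$th diagonal entry is

$$1-\lambda_1^{-1}u_1^{\mathrm T}A^j\Sigma(A^j)^{\mathrm T}u_1\ge1-\rho^{2j}.$$

Thus $\mathrm{tr}\,G_h\ge c\epsilon h^2$ for $h\le2/\epsilon$.

For $\theta>0$, add independent standard Gaussian white noise to $f/\theta$ and call the result $Y$. By the Kolmogorov–Szegő formula, the logarithm of the one-step prediction variance of $Y$ is $\int\log(1+p/\theta^2)$. Conditioning further on the past of $X$ only reduces conditional covariances, so

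$$h\int\log(1+p/\theta^2)=\log\det\mathrm{Cov}\{Y_1,\ldots,Y_h\mid(Y_t)_{t\le0}\}\ge\log\det(I_h+G_h/\theta^2)\ge\log(1+\mathrm{tr}\,G_h/\theta^2).$$

Let $p_j=\|\psi\|_2^{-2}\int k^2(\omega-\omega_j)p(\omega)$. Take $h=\lceil\theta\epsilon^{-1/2}\rceil$. Jensen's inequality and (A.1) give

$$\frac1T\sum_j\log(1+p_j/\theta^2)\ge\int\log(1+p/\theta^2)\ge\frac{c\epsilon^{1/2}}{\theta}\qquad(1\le\theta\le\epsilon^{-1/2}).\tag{A.2}$$

Set $\gamma=r\epsilon\le1$ and $g_j=\min\{1,(\gamma p_j)^{1/2}\}$. These weights are admissible, because $\sum_jg_j^2\le\gamma\sum_jp_j=\gamma T\le K$. Moreover,

$$\int_{\gamma^{-1/2}}^\infty\log(1+p_j/\theta^2)\,d\theta\le\min(\pi p_j^{1/2},\gamma^{1/2}p_j)\le\pi g_jp_j^{1/2}.$$

Integrating (A.2) over $[\gamma^{-1/2},\epsilon^{-1/2}]$ therefore yields $T^{-1}\sum_jg_jp_j^{1/2}\ge c\epsilon^{1/2}\log r$. Finally, Gaussianity gives $\mathbb E|\widehat f_j|\ge c(\mathbb E|\widehat f_j|^2)^{1/2}\ge c(Tp_j)^{1/2}$. □

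*Proof of Theorem 4.1.* By Lemmas A.2 and A.3, with probability at least $1-e^{-cn}$,

$$\mathcal N(\mathbf Xu_1)\ge c(\lambda n)^{1/2}\log r.$$

By Lemmas A.1 and A.2 and a union bound, with probability at least $1-e^{-xK}$,

$$\mathcal N(\mathbf Xw)\le C(x\mu K)^{1/2}\quad\text{for all unit }w\in\textstyle\bigcup_{\mathbb K}\mathcal L_{\mathbb K}.$$

Up to sign, $\widetilde u_1=u_1\cos\alpha+w\sin\alpha$ with $\alpha\in[0,\pi/2]$ and such a $w$. Optimality gives

$$\mathcal N(\mathbf Xu_1)\le\mathcal N(\mathbf Xu_1)\cos\alpha+\mathcal N(\mathbf Xw)\sin\alpha.$$

Since $1-\cos\alpha\ge\frac12\sin^2\alpha$, we obtain $\sin\alpha\le2\mathcal N(\mathbf Xw)/\mathcal N(\mathbf Xu_1)$. □

### Proof of Theorem 4.2

Let $P_\nu$ project onto the eigenvectors of $\Sigma$ with eigenvalues at most $\nu$. Besides stationarity and Gaussianity, we use only

$$\sum_{h\in\mathbb Z}\|P_\nu\Gamma(h)P_\nu\|_2\le\tau\nu\qquad(\nu\ge\mu).\tag{A.3}$$

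By (2.1), this holds with $\tau=2/\epsilon$. It implies that the vectorization of $\mathbf XP_\nu$ has covariance at most $\tau\nu I$.

We first prove a self-normalized inequality, in the spirit of de la Peña, Klass and Lai (2004). Its linear dependence on $b$ under the square root produces the correct power of $1-\rho$.

**Lemma A.4.** Let $Y,G$ be centered jointly Gaussian vectors of equal dimension, with $\mathrm{Cov}(Y)\preceq bI$. For $v\ge\mathbb E\|G\|_2^2$ and $y>0$,

$$\mathbb P\{\langle Y,G\rangle-\mathbb E\langle Y,G\rangle>(8bvy)^{1/2},\ \|G\|_2^2\le v\}\le e^{-y}.$$

*Proof.* Write $Y=b^{1/2}Rg$ and $G=Hg$, where $g$ is standard Gaussian and $\|R\|_2\le1$. For $t>0$, let $N=tR^{\mathrm T}H$. Then

$$\mathbb E\exp(g^{\mathrm T}Ng-\|Ng\|_2^2)=(\det M)^{-1/2},\qquad M=\tfrac12\{I+(I-2N)^{\mathrm T}(I-2N)\}.$$

For a triangular matrix $B$, the Cauchy–Binet formula gives $\det(I+B^*B)\ge\prod_i(1+|B_{ii}|^2)$. Apply this to a Schur form of $I-2N$. If $a_i$ are the real parts of the eigenvalues of $N$, we get $\det M\ge\prod_i(1-2a_i+2a_i^2)$.

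For every real $a$, we have $\log(1-2a+2a^2)\ge-2a-2a^2$. Also $\sum_ia_i^2\le\|N\|_F^2$. Hence $(\det M)^{-1/2}\le\exp(\mathrm{tr}N+\|N\|_F^2)$.

Now $g^{\mathrm T}Ng=tb^{-1/2}\langle Y,G\rangle$, $\|Ng\|_2\le t\|G\|_2$ and $\|N\|_F^2\le t^2v$. Markov's inequality bounds the probability by $\exp\{-t(8vy)^{1/2}+2t^2v\}$. Take $t^2=y/(2v)$. □

Let $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$ and $F=\mathbf XU\Lambda^{-1/2}$. The next lemma involves no condition number.

**Lemma A.5.** If $T/\tau\ge Cm\log^2(em)$, the event $\mathcal E=\{\|F^{\mathrm T}F/T-I_m\|_2\le1/16\}$ has probability at least $1-e^{-cT/(m\tau)}$.

*Proof.* Apply (A.3) with $\nu=\lambda_i$ to each coordinate. It shows that the rows $F_t$ have a spectral density matrix $\varphi\succeq0$ with $\int\varphi=I_m$ and $\mathrm{tr}\,\varphi\le b:=m\tau$.

Let $F'$ be an independent copy of $F$ and put $Z=F^{\mathrm T}F'$. The matrices $(F\pm F')/\sqrt2$ are also independent copies of $F$, so

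$$e_0:=\mathbb E\|F^{\mathrm T}F/T-I_m\|_2\le T^{-1}\mathbb E\|F^{\mathrm T}F-F'^{\mathrm T}F'\|_2\le2T^{-1}\mathbb E\|Z\|_2.$$

Write $\mathbb E'$ for expectation given $F$. The bound for centered Gaussian matrices in Tropp (2015, Theorem 4.1.1) states

$$\mathbb E'\|Z\|_2\le\big\{2\log(2m)\max(\|\mathbb E'ZZ^{\mathrm T}\|_2,\|\mathbb E'Z^{\mathrm T}Z\|_2)\big\}^{1/2}.$$

The Toeplitz matrix $\mathbb EF'F'^{\mathrm T}$ has symbol $\mathrm{tr}\,\varphi$, so $\mathbb E'ZZ^{\mathrm T}\preceq bF^{\mathrm T}F$.

Also $\mathbb E'Z^{\mathrm T}Z=\int Q\varphi$, where $Q(\omega)=\|\sum_tF_te^{it\omega}\|_2^2$. This is a nonnegative Gaussian quadratic form with mean at most $Tb$, so $\mathbb EQ^j\le(2jTb)^j$ for integers $j\ge1$. For a unit vector $a$, the function $a^*\varphi a$ is a probability density. Jensen's inequality thus gives $\|\int Q\varphi\|_2^j\le\int Q^j\,\mathrm{tr}\,\varphi$, whose mean is at most $m(2jTb)^j$. Taking $j=\lceil\log(em)\rceil$ yields $\mathbb E\|\int Q\varphi\|_2\le CTb\log(em)$. Consequently,

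$$e_0^2\le C(b/T)\log(em)\{1+e_0+\log(em)\},$$

and the assumption gives $e_0\le1/100$.

Finally, $\max_i|T^{-1/2}\sigma_i(F)-1|$ has mean at most $e_0$ and is $T^{-1/2}$-Lipschitz in $F$, where $\sigma_i$ denotes singular values. The covariance of $F$ is at most $bI$. By Lemma A.1(b), this maximum exceeds $1/50$ with probability at most $e^{-cT/b}$. □

*Proof of Theorem 4.2.* Put $\Delta=S-\Sigma$ and $\eta=x\tau K/T$. We may assume that $\kappa\eta\le cm$ for a small $c$, since otherwise the claim is trivial. Let $U_-$ collect the columns of $U$ with eigenvalues at most $2\mu$.

We claim that on $\mathcal E$, apart from an event of probability at most $e^{-xK/m}$,

$$|\langle W,\Delta U\Lambda^{-1/2}\rangle|\le C(\mu\eta)^{1/2}\|W\|_F,\tag{A.4}$$

$$\|U_-^{\mathrm T}\Delta U\Lambda^{-1/2}\|_2\le C(\mu\eta/m)^{1/2},\tag{A.5}$$

$$\langle\Delta,P\rangle\le C\mu\{(j\eta)^{1/2}+\eta\}.\tag{A.6}$$

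Here $W$ is any $d\times m$ matrix with columns in one $\mathcal L_{\mathbb K}$, and $P$ is any orthogonal projection of rank $j\le m$ with range in one $\mathcal L_{\mathbb K}$. Each bound follows from Lemma A.4, Lemma A.1(a) and a union bound, with the following choices.

- For (A.4), let $\|W\|_F\le1$, $Y=\mathbf XP_\mu$, $G=FW^{\mathrm T}$, $b=\tau\mu$, $v=2T$ and $y=CxK$. There are at most $(ed/s)^s9^{2sm}$ net points.
- For (A.5), let $Y=\mathbf XU_-a$ and $G=Fa'$, with $a,a'$ in Euclidean unit balls. Take $b=2\tau\mu$, $v=2T$ and $y=CxK/m\ge Cm$. There are at most $9^{2m}$ pairs.
- For (A.6), bound $\langle V,\Delta V'\rangle$ over $d\times j$ matrices with columns in $\mathcal L_{\mathbb K}$ and spectral norm at most one. Take $Y=\mathbf XV$, $G=\mathbf XV'$, $b=\tau\mu$, $y=CxK$ and $v=2Tj\mu+4\tau\mu y$. Lemma A.1(b) gives $\mathbb P(\|G\|_F^2>v)\le e^{-y}$. There are at most $m(ed/s)^s9^{4sm}$ pairs in total.

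Let $\Pi=UU^{\mathrm T}$ and $\widehat\Pi=\widehat U\widehat U^{\mathrm T}$, and mark complementary projections by $\perp$. Set

$$g=\lambda-\mu,\qquad D=\Lambda-\mu I_m,\qquad\delta=\|\sin(U,\widehat U)\|_F,\qquad\mathcal D=\|\widehat\Pi^\perp UD^{1/2}\|_F.$$

Then $\mathcal D^2\ge g\delta^2$ and $\|\Lambda D^{-1}\|_2\le\lambda/g$. We shift the spectrum by $\mu$, as in Reiss and Wahl (2020), and use the optimality of $\widehat U$:

$$\mathcal D^2\le\langle\Sigma-\mu I_d,\Pi-\widehat\Pi\rangle\le\langle\Delta,\widehat\Pi-\Pi\rangle=-\langle U^{\mathrm T}\Delta U,U^{\mathrm T}\widehat\Pi^\perp U\rangle+2\langle W,\Delta U\Lambda^{-1/2}\rangle+\langle\Delta,\Pi^\perp\widehat\Pi\Pi^\perp\rangle,$$

where $W=\Pi^\perp\widehat\Pi U\Lambda^{1/2}=-\Pi^\perp\widehat\Pi^\perp U\Lambda^{1/2}$.

The first term is at most $\|M\|_2\mathcal D^2$, with $M=D^{-1/2}U^{\mathrm T}\Delta UD^{-1/2}$. On $\mathcal E$, the diagonal block of $M$ indexed by eigenvalues above $2\mu$ has norm at most $1/8$. By (A.5), the remaining rows have norm at most $C(\kappa\eta/m)^{1/2}$. By symmetry, $\|M\|_2\le1/2$.

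Let $\mathbb K$ contain the row support of $\widehat U$. The columns of $W$ lie in $\mathcal L_{\mathbb K}$, and $\|W\|_F\le(\lambda/g)^{1/2}\mathcal D$. By (A.4), the second term is at most $C(\lambda\mu\eta/g)^{1/2}\mathcal D$.

For the third term, write $\Pi^\perp\widehat\Pi\Pi^\perp=\int_0^1P(a)\,da$, where $P(a)$ projects onto its eigenvectors with eigenvalues above $a$. The ranks of $P(a)$ are at most $m$ and integrate to $\delta^2$. By (A.6) and Jensen's inequality, this term is at most $C\mu(\eta^{1/2}\delta+\eta)$.

Since $\mu,g\le\lambda$, these bounds give $\mathcal D^2\le C\lambda\mu\eta/g$. Hence $\delta^2\le C\kappa\eta$. □

### Proof of Theorem 4.3

The upper bounds follow from Theorems 4.1 and 4.2, since $\mu/\lambda\le\kappa$. For the lower bounds we rescale so that $\mu=1$. The reduction to testing follows the usual scheme, as in Vu and Lei (2013). The main work is the choice of dynamics.

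**Lemma A.6.** If $M\ge2$ and $\mathrm{KL}(P_j\|Q)\le(\log M)/200$ for $j=1,\ldots,M$, every test among $P_1,\ldots,P_M$ has maximal error probability at least $0.4$.

*Proof.* For $M\ge16$, use Fano's inequality. Otherwise, Pinsker's inequality puts $P_1$ and $P_2$ within total variation distance $0.2$. □

**Lemma A.7.** For $1\le q\le s'\le N$, there is a set $\mathcal B\subset\mathbb R^{N\times q}$ with $\log|\mathcal B|\ge cs'\{q+\log(N/s')\}$ such that

$$\|B\|_0\le s',\qquad\|B\|_2\le1,\qquad\|B-B'\|_F^2\ge cq$$

for distinct $B,B'\in\mathcal B$. For $q=1$, its elements can be taken to be unit vectors.

*Proof.* Take $s'$ disjoint groups of $b=\lfloor N/s'\rfloor$ rows. In each group, choose one row at random and fill it with random signs. With probability at least $1/2$, the resulting matrix has norm at most $Cs'^{1/2}$ (Vershynin, 2018, Theorem 4.4.5).

Fix a possible outcome $B'$. By Hoeffding's inequality, a group contributes less than $q/2$ to $\|B-B'\|_F^2$ with probability at most $p=e^{-q/4}/b$. For a small universal $a>0$, independence gives

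$$\mathbb P(\|B-B'\|_F^2<as'q/2)\le\{(e/a)^ap^{1-a}\}^{s'}\le p^{s'/2}.$$

Among outcomes satisfying the norm bound, take a maximal separated set containing a pair $\pm B$. It has at least $\max(2,p^{-s'/2}/2)$ elements. Now rescale. For $q=1$, all outcomes have the same length. □

For $0\le\delta\le1$, define

$$V_B=\begin{pmatrix}I_q\\\delta B\end{pmatrix}(I_q+\delta^2B^{\mathrm T}B)^{-1/2}.$$

The rows of $(I+\delta^2B'B'^{\mathrm T})^{-1/2}(-\delta B',I)$ form an orthonormal basis of the complement of the span of $V_{B'}$. This fact and the singular value decomposition of $B$ give

$$\|\sin(V_B,V_{B'})\|_F\ge\tfrac\delta2\|B-B'\|_F,\qquad\|\sin(V_B,V_0)\|_F^2\le\|V_B-V_0\|_F^2\le\delta^2q.\tag{A.7}$$

Let $\mathsf B$ be the backshift operator on sequences. The next lemma bounds the cost of adding a drift.

**Lemma A.8.** Let $z_i$ be finitely many independent Gaussian white noises, independent of a $\sigma$-field $\mathcal G$, and let $0\le a_i\le1-1/T$. Suppose that $h_{i,t}$ is determined by $\mathcal G$ and the noises before time $t$, and that $\mathbb Eh_{i,t}^2\le v_i$. On times $1,\ldots,T$, the conditional law of $\{(1-a_i\mathsf B)^{-1}(z_i+h_i)\}_i$ given $\mathcal G$ has expected divergence at most

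$$4T\sum_iv_i/\mathrm{Var}(z_i)$$

from the law of $\{(1-a_i\mathsf B)^{-1}z_i\}_i$.

*Proof.* Put $\chi_t=\min\{1,(1+t/T)_+\}$, $k_i=(1-a_i\mathsf B)^{-1}h_i$ and $\widetilde h_i=(1-a_i\mathsf B)(\chi k_i)$. Replacing $h_i$ by $\widetilde h_i$ leaves the output at positive times unchanged. We have

$$\widetilde h_{i,t}=\chi_th_{i,t}+a_i(\chi_t-\chi_{t-1})k_{i,t-1},\qquad\mathbb Ek_{i,t}^2\le T^2v_i.$$

Thus $\widetilde h_{i,t}$ is predictable, vanishes for $t\le-T$, and has second moment at most $4v_i$. By the chain rule and convexity, the expected divergence of $(z+\widetilde h)_{t\le T}$ from $(z)_{t\le T}$ is at most $\sum_i\sum_{-T<t\le T}\mathbb E\widetilde h_{i,t}^2/\{2\mathrm{Var}(z_i)\}$. Data processing completes the proof. □

*Proof of Theorem 4.3(i) and (ii).* Apply Lemma A.7 with $q=\max(1,\lfloor m/2\rfloor)$, $s'=s-m$ and $N=d-m$. Then $\log|\mathcal B|\ge cK$, and $U_B=\mathrm{diag}(I_{m-q},V_B)$ has at most $s$ nonzero rows. Suppose that there are laws $P_B\in\mathcal M$ with principal subspaces spanned by $U_B$, such that

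$$\mathrm{KL}(P_B\|P_0)\le Cn'\delta^2q/\kappa.\tag{A.8}$$

Taking $\delta^2=\min\{1,c\kappa K/(n'q)\}$ in Lemma A.6 and (A.7) then gives $\mathcal R\ge c\min(m,\kappa K/n')$. Write $\Pi_B=U_BU_B^{\mathrm T}$.

*Case 1: independent data.* Let $A=0$ and $\Sigma_B=I_d+(\lambda-1)\Pi_B$. One observation has divergence $\|\sin(U_B,U_0)\|_F^2/(2\kappa)$. So (A.8) always holds with $n'=T$. This suffices if $\epsilon>1/8$, and we assume $\epsilon\le1/8$ below.

*Case 2: $\lambda\le2$.* Keep $\Sigma_B$. Put $b=\lambda(1-\rho^2)\le4\epsilon$, and take

$$\Psi=bI_d,\qquad A_B=\rho\Pi_B+(1-b)^{1/2}\Pi_B^\perp.$$

We have $0\le\rho-(1-b)^{1/2}\le b(\lambda-1)/\lambda$. Each transition contributes divergence at most $\lambda\|A_B-A_0\|_F^2/(2b)\le b\delta^2q/\kappa$. Adding the initial observation gives (A.8) with $n'=n$.

For $\lambda>2$ we use a driven system. Let $a=1-2\epsilon$ and $0\le\beta\le1/4$. Let $f_t\in\mathbb R^q$ have independent autoregressive coordinates with coefficient $a$ and variance $H$. For $V$ with $q$ orthonormal columns, define

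$$y_{t+1}=ay_t+\beta(1-a^2)Vf_t+z_{t+1},\qquad z_t\sim N\{0,\tfrac12(1-a^2)I\},$$

with $z$ independent of $f$. The transition matrix of $(f,y)$ has norm at most $a+\beta(1-a^2)\le\rho$. Solving the stationarity equation shows that the covariance of $(f,V^{\mathrm T}y)$ consists of $q$ blocks

$$\begin{pmatrix}H&a\beta H\\a\beta H&\frac12+(1+a^2)\beta^2H\end{pmatrix}.\tag{A.9}$$

The other directions of $y$ are independent of these and have variance $1/2$. Conditioning on $f$ and applying Lemma A.8, the divergence between the systems with loading matrices $V$ and $V'$ is at most

$$32n\beta^2H\|V-V'\|_F^2.\tag{A.10}$$

This also holds for $V'=0$.

*Case 3: $\lambda>2$ and $m\ge2$.* Take $V=V_B$, $H=32\lambda$ and $\beta=1/4$. If $m$ is odd, prepend an independent white coordinate of variance $\lambda$. Both eigenvalues of (A.9) are at least $\lambda$, since $31(1+2a^2)\ge64a^2$. Thus $U_B$ spans the principal subspace. As $\kappa\le4/\lambda$, (A.10) gives (A.8) with $n'=n$. This proves (i).

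*Case 4: $\lambda>2$ and $m=1$.* Let $V$ range over the unit vectors of $\mathcal B$. Take $H=\lambda$ and $\beta^2=c\min(1,K/n)/\lambda$. The last entry of (A.9) is at most one, so $\lambda_2\le1$ by interlacing, while $\lambda_1\ge\lambda$. The leading eigenvector is $(\cos\alpha,V\sin\alpha)$ with $\beta\le\tan2\alpha\le4\beta$. Lemma A.6, (A.7) and (A.10) with $V'=0$ give $\mathcal R\ge c\kappa\min(1,K/n)$.

Part (ii) follows from Case 1 if $K>T$, and from Cases 2 and 4 otherwise. □

For part (iii) we superpose autoregressions with different time scales, a classical way to imitate long memory (Granger, 1980). We then conceal the additional state variables among many white coordinates. The concealment rests on the following estimate.

**Lemma A.9.** Let $\mathcal W$ be a $T\times T$ standard Wishart matrix with $\nu\ge2T+6$ degrees of freedom. For symmetric $M$, the total variation distance between $\mathcal W+M$ and $\mathcal W$ is at most $C\|M\|_F/\nu^{1/2}$.

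*Proof.* The density $p(W)\propto(\det W)^{(\nu-T-1)/2}e^{-\mathrm{tr}W/2}$, extended by zero, is twice continuously differentiable. The distance is at most $\frac12\mathbb E|\partial_M\log p|$. Integration by parts gives

$$\mathbb E(\partial_M\log p)^2=\tfrac12(\nu-T-1)\,\mathbb E\,\mathrm{tr}(\mathcal W^{-1}M\mathcal W^{-1}M)\le\nu\,\mathrm{tr}(M^2\,\mathbb E\mathcal W^{-2}).$$

Now use $\mathbb E\mathcal W^{-2}=(\nu-1)\{(\nu-T)(\nu-T-1)(\nu-T-3)\}^{-1}I_T$ (von Rosen, 1988). □

By part (ii), we may assume that $\lambda>2$ and that $r$ exceeds a large constant. Let $J$ be the largest integer with $J2^J\le r$. Then $J$ is large, $r\le4J2^J$ and $J\asymp\log r$. For a small constant $c_0$ and $l=1,\ldots,J$, set

$$\gamma_l=2^l\epsilon,\qquad\mathsf R_l=\{1-(1-\gamma_l)\mathsf B\}^{-1},\qquad L=\max\Big(\lambda,\frac K{nJ^2}\Big),\qquad\alpha^2=\frac{c_0K}{nLJ^2}.$$

We have $\gamma_J\le1/J$, $L\ge2^J/J$ and $\alpha^2\le c_0$. For any white noise $w$,

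$$\mathrm{Var}(\mathsf R_lw)\le\mathrm{Var}(w)/\gamma_l,\qquad\mathsf R_1-\mathsf R_J=\sum_{l<J}\gamma_l\mathsf R_l\mathsf B\mathsf R_{l+1}.\tag{A.11}$$

Let $z_0,\ldots,z_J$ be independent Gaussian white noises with $\mathrm{Var}(z_0)=8L\epsilon$ and $\mathrm{Var}(z_l)=\gamma_l/16$ for $l\ge1$. The reference pair is

$$f^0=\mathsf R_1z_0,\qquad\xi=J^{-1/2}\sum_{l=1}^J\mathsf R_lz_l.$$

**Lemma A.10.** There is a process $(Y^0,Y^1,H)\in\mathbb R\times\mathbb R\times\mathbb R^{J-1}$ of the form (1.1) with these properties:

(a) Its transition matrix has norm at most $\rho$.

(b) Its covariance has $\lambda_1\ge L$, $\lambda_2\le1$ and leading eigenvector $(\cos\alpha',\sin\alpha',0)$, where $\alpha/2\le\alpha'\le2\alpha$.

(c) On times $1,\ldots,T$, the divergence of $(Y^0,Y^1)$ from $(f^0,\xi)$ is at most $Cc_0K$.

*Proof.* In each of two cases we define $\zeta=(f,y_1,\ldots,y_J)$ with transition matrix $I-D$, where $D=\mathrm{diag}(\gamma_1,\gamma_1,\gamma_2,\ldots,\gamma_J)$. With $\bar y=J^{-1/2}\sum_ly_l$, we put

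$$Y^0=f\cos\alpha-\bar y\sin\alpha,\qquad Y^1=f\sin\alpha+\bar y\cos\alpha.$$

These are orthonormal coordinates on the plane $\mathcal P$ spanned by $e=(1,0,\ldots,0)$ and $\bar e=J^{-1/2}(0,1,\ldots,1)$.

*Case $K>T$.* Here $r=1/\epsilon$, so $\gamma_J\ge1/(4J)$ and $J^2L\epsilon\ge1$. Take $f=f^0$ and $y_l=\mathsf R_lz_l$, and let $H$ be the coordinates of $\zeta$ in $\mathcal P^\perp$. Properties (a) and (b) are immediate, with $\alpha'=\alpha$.

Let $\Omega_f,\Omega_\xi$ be the $T\times T$ covariance matrices of $f$ and $\xi$. Rotation preserves determinants, so the divergence in (c) equals

$$\tfrac12\sin^2\alpha\,\{\mathbb Ef^{\mathrm T}\Omega_\xi^{-1}f+\mathbb E\xi^{\mathrm T}\Omega_f^{-1}\xi-2T\}.$$

Half the first expectation is the expected divergence of $\xi+f$ from $\xi$, given $z_0$. By (A.11), this shift is produced by the drifts $h_l=J^{1/2}\gamma_l\mathsf B\mathsf R_{l+1}z_0$ for $l<J$ and $h_J=J^{1/2}z_0$. Lemma A.8 bounds it by $CTL\epsilon(J^2+J/\gamma_J)\le CnLJ^2$.

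For the second expectation, condition on $z_1,\ldots,z_J$ and add to $z_0$ the drift

$$\mathsf R_1^{-1}\xi=J^{-1/2}\sum_{l=1}^J\{z_l-(\gamma_l-\gamma_1)\mathsf By_l\}.$$

Its variance is at most $\gamma_J/J\le J^{-2}$. Lemma A.8 gives the bound $CT/(J^2L\epsilon)\le CnLJ^2$. This proves (c).

*Case $K\le T$.* Here $r=K/n$, so $\alpha^2L\le4c_02^J/J$. We correlate the innovations to cancel the rotation at high frequencies. Let $\bar z=J^{-1/2}\sum_{l=1}^Jz_l$ and $w=z_0\cos\alpha+\bar z\sin\alpha$, and define

$$f=\mathsf R_1w,\qquad y_l=\frac{\mathsf R_lz_l}{\cos\alpha}\quad(l<J),\qquad y_J=\frac{\mathsf R_J(z_J-J^{1/2}w\sin\alpha)}{\cos\alpha}.$$

Since $\mathrm{Var}(\bar z)\le\gamma_J/J\le L\epsilon$, we have $4L\epsilon\le\mathrm{Var}(w)\le8L\epsilon$ and $\mathrm{Var}(f)\ge L$. The variance of $J^{1/2}\sin\alpha\,\mathsf R_Jw$ is at most $32c_0$. Hence $\mathrm{Cov}(y)\preceq I_J/2$ for small $c_0$.

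Substitution and (A.11) give

$$Y^0=\mathsf R_1(z_0+h_0),\qquad Y^1=\xi+\sin\alpha\,(\mathsf R_1-\mathsf R_J)w=J^{-1/2}\sum_{l=1}^J\mathsf R_l(z_l+h_l),$$

where $h_J=0$ and

$$h_0=J^{-1/2}\sin\alpha\sum_{l=1}^J(\gamma_l-\gamma_1)\mathsf By_l,\qquad h_l=J^{1/2}\sin\alpha\,\gamma_l\mathsf B\mathsf R_{l+1}w\quad(1\le l<J).$$

These drifts are predictable. Each satisfies $\mathbb Eh_l^2/\mathrm{Var}(z_l)\le C\alpha^2JL\epsilon$; for $l=0$ this uses $\gamma_J\le JL\epsilon$. Lemma A.8 gives (c).

The leading eigenvector of $\Omega=\mathrm{Cov}(\zeta)$ need not lie in $\mathcal P$. We now correct this without changing $(Y^0,Y^1)$. Let $k=\mathrm{Cov}(y,f)$. For coordinates $z,w$ of a vector white noise, $|\mathrm{Cov}(\mathsf R_lz,\mathsf R_1w)|\le|\mathrm{Cov}(z,w)|/\gamma_l$. Therefore

$$\|k\|_2/L\le C\alpha(L^{-1}+J^{1/2}2^{-J})\le C\alpha J2^{-J}.$$

Let $u=e\cos\phi+\bar e\sin\phi$, with $\cos\phi>0$, be the leading eigenvector of the compression of $\Omega$ to $\mathcal P$. Its eigenvalue $\lambda_*$ is at least $L$. Write $\Omega u=\lambda_*(u+b)$ with $b\in\mathcal P^\perp$. From $|\tan2\phi|\le2\|k\|_2/(L-\frac12)$ and $\lambda_*\|b\|_2\le\|k\|_2+|\phi|/2$, we obtain $|\phi|,\|b\|_2\le2\|k\|_2/L$. For large $J$, this gives

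$$|\phi|\le\alpha/2,\qquad\|b\|_2\le2^{-J/2}/30.$$

Replace $\zeta$ by $Q\zeta$, where $Q=I-bu^{\mathrm T}$, and let $H$ be its coordinates in $\mathcal P^\perp$. The coordinates in $\mathcal P$ are unchanged.

For a unit vector $v\perp u$, the variable $v^{\mathrm T}Q\zeta$ is the residual from regressing $v^{\mathrm T}\zeta$ on $u^{\mathrm T}\zeta$. It is therefore uncorrelated with $u^{\mathrm T}Q\zeta=u^{\mathrm T}\zeta$, and its variance is at most that of $(v-tu)^{\mathrm T}\zeta$ for every $t$. Choose $t$ so that $v-tu\perp e$. Then $|t|\le|\tan\phi|\le1$, and that variance is at most $(1+t^2)/2\le1$. This proves (b), with $\alpha'=\alpha+\phi$.

The new transition matrix is $Q(I-D)Q^{-1}$. We have $\|Q^{\mathrm T}Q-I\|_2\le2^{-J/2}/10$. Also, for every $v$,

$$\|Dv\|_2^2\le\gamma_Jv^{\mathrm T}Dv,\qquad\|v\|_2\|Dv\|_2\le2^{J/2}v^{\mathrm T}Dv.$$

Expanding the square yields

$$\|Q(I-D)v\|_2^2\le\|Qv\|_2^2-(1.8-1.1\gamma_J)v^{\mathrm T}Dv\le\|Qv\|_2^2-3\epsilon\|v\|_2^2\le(1-2\epsilon)\|Qv\|_2^2.$$

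Since $1-2\epsilon\le\rho^2$, property (a) follows. □

*Proof of Theorem 4.3(iii).* Let $N=\lceil s(d/s)^{1/4}\rceil$ and $\nu=d-1-NJ$. Since $d\ge sT^3$ and $2^J\le T$,

$$NJT^2/d\le2J2^{-J/4},\qquad\nu\ge d/2\ge2T+6.\tag{A.12}$$

Lemma A.7 gives a $c$-separated set $\mathcal B$ of $(s-1)$-sparse unit vectors in $\mathbb R^N$, with $\log|\mathcal B|\ge cK$. Take the following independent processes:

- the process $(Y^0,Y^1,H)$ of Lemma A.10;
- $N-1$ copies of $(\mathsf R_lz_l)_{l=1}^J$, written in orthonormal coordinates $(\xi^{(i)},H^{(i)})$, $i=2,\ldots,N$, so that each $\xi^{(i)}$ is a copy of $\xi$;
- $\nu$ standard Gaussian white noises.

Stack $H$, the $H^{(i)}$ and the white noises into $G_t\in\mathbb R^{d-1-N}$. For $v\in\mathcal B$, choose an orthonormal basis $v,v_2,\ldots,v_N$. For an orthogonal matrix $O$, define

$$X_t=\Big(Y_t^0,\ \ Y_t^1v+\sum_{i=2}^N\xi_t^{(i)}v_i,\ \ OG_t\Big).$$

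This is an orthogonal transformation of a direct sum of autoregressions. For every $(v,O)$ it belongs to $\mathcal M$, with leading eigenvector $(\cos\alpha',v\sin\alpha',0)$. By (A.7), these eigenvectors are $c\alpha$-separated.

Let $P_v$ be the law of the first $N+1$ coordinates on times $1,\ldots,T$. Replacing $(Y^0,Y^1)$ by $(f^0,\xi)$ produces a law $P_*$ that does not depend on $v$. By Lemma A.10(c), $\mathrm{KL}(P_v\|P_*)\le Cc_0K$. For small $c_0$, Lemma A.6 shows that every test of $v$ based on these coordinates has maximal error at least $0.4$.

Now draw $O$ from Haar measure. Given all the processes above, the law of $(OG_t)_{t=1}^T$ depends only on the Gram matrix

$$(\langle G_t,G_{t'}\rangle)_{t,t'}=M+\mathcal W.$$

Here $\mathcal W$ comes from the white noises and is an independent Wishart matrix. The matrix $M$ comes from at most $NJ$ Gaussian coordinates with marginal covariance at most $I$, and its law does not depend on $v$. By Isserlis' formula, each entry of $M$ has variance at most $2NJ$. Thus $\mathbb E\|M-\mathbb EM\|_F\le T(2NJ)^{1/2}$.

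Apply Lemma A.9 conditionally on $M$ and the first $N+1$ coordinates. By (A.12), replacing $M$ by $\mathbb EM$ changes the law of the data by at most

$$CT(NJ/\nu)^{1/2}\le0.01$$

in total variation. After this replacement, the last block is independent of the first $N+1$ coordinates and carries no information on $v$.

Every test based on all the data therefore errs with probability at least $0.39$ under some Haar mixture, and hence with probability above $1/4$ for some $(v,O)$. It follows that

$$\mathcal R\ge c\alpha^2\ge c\min\{1,\kappa K/(nJ^2)\}.\qquad\square$$

### Proof of Proposition 4.4

Let $f$ be the first column of $\mathbf X$, and let $R=(\rho^{|t-t'|})_{t,t'}$. Given $f$, the entries $S_{21},\ldots,S_{d1}$ are independent $N(0,\mu f^{\mathrm T}Rf/T^2)$ variables. Each of the following holds with probability at least $0.9$.

1. $S_{11}\le10\lambda$, by Markov's inequality.
2. $f^{\mathrm T}Rf\ge c\lambda T/\epsilon$. Indeed, its mean is $\lambda\,\mathrm{tr}R^2\ge c\lambda T/\epsilon$, and a nonzero nonnegative Gaussian quadratic form $Q$ satisfies $\mathbb P(Q\le a\mathbb EQ)\le(ea)^{1/2}$ by Chernoff's bound.
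3. The $s-1$ largest squares among the $d-1$ standardized entries sum to at least $cK$. To see this, form $s-1$ groups of size $\lfloor(d-1)/(s-1)\rfloor$. Each group maximum exceeds $c\log(ed/s)$ with probability at least $0.99$. Apply Markov's inequality to the number of failures.
4. $w^{\mathrm T}Sw\le\sigma^2:=C\mu K/n$ for all $s$-sparse unit vectors $w\perp u_1$, by (A.6) and $K\ge n$.

Work on the intersection of these events. Restrict $Su_1$ to its first entry and its $s-1$ largest other entries in absolute value, and normalize to obtain $v$. Then

$$\widehat u_1^{\mathrm T}S\widehat u_1\ge v^{\mathrm T}Sv\ge(v^{\mathrm T}Su_1)^2/S_{11}\ge S_{11}+c\mu K/n.$$

With $\delta=|\sin\angle(u_1,\widehat u_1)|$, we also have $\widehat u_1^{\mathrm T}S\widehat u_1\le(S_{11}^{1/2}+\delta\sigma)^2$. Hence $\delta^2\ge c\min\{1,\mu K/(\lambda n)\}$. If $\lambda\ge2\mu$, then $\kappa\le4\mu/\lambda$. Otherwise the minimum is at least $1/2$. □

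### Proof of Corollary 4.6

We have $\|\Gamma(h)\|_2\le\lambda_1$ for all $h$, and $\Gamma(h)=\sum_iA_i\Gamma(h-i)$ for $h\ge1$. Induction gives $\|\Gamma(h)\|_2\le\lambda_1e^{-\epsilon|h|/p}$. The Cauchy–Schwarz inequality gives $\|P_\nu\Gamma(h)P_\nu\|_2\le\nu$. Summing the smaller of the two bounds proves (A.3) with $\tau=Cp\log(e\lambda_1/\mu)/\epsilon$. The proof of Theorem 4.2 then applies. □
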